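# A Sharp Threshold for Global Identifiability of Overcomplete Matrix Factorization via Volume Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far volume minimization can go beyond the ambient dimension. The criterion is the log-volume of the dictionary plus a weighted sum of norms of the coefficient rows, and the number of atoms is not supplied. For every row norm, we give a necessary and sufficient scattering condition for the true factorization to be a global minimizer. For $k$ random binary sources and a Gaussian $m\times k$ dictionary, we prove a sharp phase transition at an explicit ratio $k/m\approx1.508$. Below it, the $\ell_\infty$ row norm exactly identifies the dictionary, the coefficients and $k$ from $O(k\log k)$ samples. Above it, every sign-invariant row norm fails with any subexponential number of samples. For sparse sign coefficients, an $\ell_1+\ell_\infty$ row norm identifies overcomplete dictionaries at every density, again from $O(k\log k)$ samples. As the density tends to zero, the required dimension matches the compressed sensing threshold for a known dictionary, including its leading constant. We also show that the scattering condition previously proposed for this problem holds only for 1-sparse data.

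## 1 Introduction

A matrix factorization model explains data $X\in\mathbb R^{m\times n}$ as $X=AS$, with a dictionary $A\in\mathbb R^{m\times k}$ and structured coefficients $S\in\mathbb R^{k\times n}$. The coefficients are sparse in dictionary learning and bounded in bounded component analysis. For $k\le m$, both models can be identified by minimizing the volume of the dictionary. We ask whether this principle survives when $k>m$, and where it stops.

We write $a_c$ for the columns (atoms) of $A$, $s_c$ for the rows of $S$, and $s^i$ for its columns. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. The standard normal density, distribution function and tail are $\varphi,\Phi,\bar\Phi$, and $G,H$ are independent standard normal variables.

### 1.1 Prior work on identifiability

When $k$ is unknown, splitting an atom into copies is an additional harmless ambiguity.

**Definition 1 (Identifiability).** A criterion *identifies* $(A,S)$ if a rescaling of $(A,S)$ is a global minimizer, and every global minimizer arises from $(A,S)$ by permuting, rescaling, adding zero terms, and splitting terms $a_cs_c^\top$ into positive multiples of themselves.

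Volume criteria identify complete dictionaries (Hu & Huang, 2023a), bounded components (Hu & Huang, 2023b) and polytopic factors (Tatli & Erdogan, 2021). These results need $A$ to have full column rank. For $k>m$ there are combinatorial uniqueness theorems (Hillar & Sommer, 2015) and local guarantees for $\ell_1$ minimization (Geng et al., 2011). There are also algorithms for very sparse coefficients (Agarwal et al., 2016) and moment methods for independent sources (Podosinnikova et al., 2019).

Our starting point is Sun & Huang (2025), who introduced an overcomplete volume criterion with $\ell_1$ row norms. Their identifiability theorem assumes that $S$ is "$m$-strongly scattered," and their Theorem 2 asserts the inclusion required by this assumption for random sparse coefficients. Proposition 1 shows that the inclusion fails as soon as one sample has two nonzero coefficients.

### 1.2 This paper

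We keep the form of their criterion, but allow any norm $N$ on $\mathbb R^n$ and any width $r$:

$$
\underset{r,\;B\in\mathbb R^{m\times r},\;Z\in\mathbb R^{r\times n}}{\text{minimize}}\quad \frac12\log\det BB^\top+\max_{|d|^2=m}\sum_{j=1}^r d_jN(z_j)\qquad\text{subject to } X=BZ. \tag{1}
$$

Here $b_j$ are the columns of $B$ and $z_j$ the rows of $Z$. Our main choice is $N_\gamma(z)=\|z\|_\infty+\gamma\|z\|_1/n$. There are three contributions.

1. We characterize global optimality in (1) exactly (Theorem 1). One consequence is a condition on $S$ alone that identifies every dictionary with nonparallel atoms, however overcomplete (Corollary 1).
2. For random coefficients in $\{0,\pm1\}$, we prove identifiability from $O(k\log k)$ samples whenever $m/k$ exceeds an explicit function of the density (Theorem 2).
3. We prove that this function is the exact threshold for binary coefficients, and is exact to leading order in the sparse limit (Theorem 3).

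## 2 Identifiability Analysis

**Assumption 1.** $X$ has rank $m$, the atoms are nonzero and pairwise nonparallel, and $S$ has no zero row.

### 2.1 Optimal scaling

Put $\nu_c=N(s_c)$. The calculation in Lemma 1 of Sun & Huang (2025) applies to any norm. It shows that an optimal rescaling $(\sqrt{\omega_c}\,a_c,\ s_c/\sqrt{\omega_c})$ must satisfy $\omega=F(\omega)$, where

$$
F(\omega)_c=\nu_c\,(a_c^\top M^{-1}a_c)^{-1/2},\qquad M=\sum_c\omega_ca_ca_c^\top .
$$

This is the equation for Lewis weights, and the following argument is due to Cohen & Peng (2015).

**Lemma 1.** *There is a unique positive fixed point $\omega$. For every positive $\omega'$,*
$$\|\log\omega-\log\omega'\|_\infty\le2\|\log F(\omega')-\log\omega'\|_\infty .$$

*Proof.* $F$ is monotone and homogeneous of degree $1/2$, so it is a $1/2$-contraction in this metric. ∎

At the fixed point, let $u_c=M^{-1/2}a_c/|M^{-1/2}a_c|$ and $U=[u_1,\dots,u_k]$. Multiplying $X$ and $B$ on the left by an invertible matrix only adds a constant to (1).

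### 2.2 Deterministic analysis

Let $\tilde S$ be $S$ with rows scaled to unit $\ell_1$ norm. Strong scattering requires $\tilde S[-1,1]^n$ to contain every vector $\operatorname{Diag}(|q_1|,\dots,|q_k|)^\dagger Qp$. Here $|p|=1$, and $Q\in\mathbb R^{k\times m}$ has orthonormal columns and rows $q_c$.

**Proposition 1.** *If $k>m$ and this inclusion holds, every column of $S$ has at most one nonzero entry.*

*Proof.* Fix $c\ne c'$. Take $q_c=e_1/\sqrt2$ and $q_{c'}=\pm e_1/\sqrt2$. Let $m-1$ other rows be $e_2,\dots,e_m$, and let the rest vanish. With $p=e_1$ we get $e_c\pm e_{c'}\in\tilde S[-1,1]^n$. Thus $\|\tilde s_c\pm\tilde s_{c'}\|_1\ge2$ for both signs, which forces disjoint supports. ∎

To replace this condition, let $N^*$ be the norm dual to $N$ for the pairing $\langle z,w\rangle_n=z^\top w/n$.

**Definition 2 (Linear scattering).** The pair $(A,S)$ is *linearly scattered* if some $Y=[y_1,\dots,y_n]\in\mathbb R^{m\times n}$ satisfies

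$$
Ys_c/n=\nu_cu_c\ \text{ for all }c,\qquad N^*(Y^\top p)\le|p|\ \text{ for all }p\in\mathbb R^m. \tag{2}
$$

The scattering is *strict* if equality in the second condition holds only for multiples of the $u_c$.

Thus each point $U^\top p$ of an ellipsoid is the image, under the row-normalized $S$, of a point of the dual unit ball. The new requirement is that this preimage depend linearly on $p$.

**Theorem 1.** *Under Assumption 1, a rescaling of $(A,S)$ minimizes (1) if and only if $(A,S)$ is linearly scattered. If the scattering is strict, then up to sign, every nonzero pair $(b_j,z_j)$ of every minimizer has $b_j$ a positive multiple of some $a_c$, and $\langle z_j,Y^\top u_c\rangle_n=N(z_j)$.*

*Proof.* Rescale optimally and multiply by $M^{-1/2}$. Then $AA^\top=I$ and $a_c=N(s_c)u_c$, so $(A,S)$ has objective value $m$. The second term of (1) equals $\sqrt m\,(\sum_jN(z_j)^2)^{1/2}$.

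Suppose (2) holds. Then $XY^\top/n=AA^\top=I$. For feasible $(B,Z)$, put $T=(BB^\top)^{-1/2}$. Since $\sum_j|Tb_j|^2=m$,

$$
\operatorname{tr}T=\sum_j\langle z_j,Y^\top Tb_j\rangle_n\le\sum_jN(z_j)|Tb_j|\le\sqrt m\Big(\sum_jN(z_j)^2\Big)^{1/2}.
$$

The objective is therefore at least $\operatorname{tr}T-\log\det T\ge m$. Equality forces $T=I$, $N(z_j)=|b_j|$, and $\langle z_j,Y^\top b_j\rangle_n=N(z_j)|b_j|$. This proves sufficiency and the last assertion.

For necessity, consider the decomposition norm $\inf_{X=BZ}\sum_j|b_j|N(z_j)$ (Bach et al., 2008). A factorization of cost $mt$ can be rescaled so that $N(z_j)=t|b_j|$ and $\sum_j|b_j|^2=m$. Its value in (1) is then at most $mt$. So if $(A,S)$ is optimal, the decomposition norm of $X$ is $m$. Duality gives $Y$ with $N^*(Y^\top p)\le|p|$ and $\sum_c\langle a_c,Ys_c/n\rangle=m$. Since $|Ys_c/n|\le N(s_c)=|a_c|$, we must have $Ys_c/n=a_c$. ∎

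**Corollary 1.** *Let $N=\|\cdot\|_\infty$. Suppose the columns of $S\in[-1,1]^{k\times n}$ include every vector in $\{\pm1\}^k$ of the form $\operatorname{sign}(A^\top p)$; for example, they may include all vertices of the cube. Under Assumption 1, the atom directions of every minimizer of (1) are exactly those of $A$.*

*Proof.* Select one column $s^i$ for each such sign vector. With $g\sim\mathcal N(0,I_m)$, set
$$y_i=n\sqrt{\pi/2}\;\mathbb E\big[g\,\mathbf 1\{\operatorname{sign}(U^\top g)=s^i\}\big],$$
and set the other $y_i$ to zero. Then $Ys_c/n=u_c$ and $\|Y^\top p\|_1/n\le\sqrt{\pi/2}\,\mathbb E|\langle g,p\rangle|=|p|$. Equality requires that $p^\perp$ cut no chamber of the hyperplanes $u_c^\perp$, so the scattering is strict.

By Theorem 1, on the selected columns each $z_j$ is a multiple of the corresponding $s_c$. These restricted rows are linearly independent, because the functions $\operatorname{sign}\langle u_c,\cdot\rangle$ jump across different hyperplanes. Hence $BZ=AS$ forces every atom to occur. ∎

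### 2.3 Sample complexity and phase transition

Let $k\to\infty$ with $m/k\to\delta\in(0,1)$. Let $\Pi$ be the orthogonal projection onto the row space of $A$, and put $\Psi=\Pi-\delta I$.

**Assumption 2.** There is $K$ such that, for every $\alpha\in(0,1)$,
$$\limsup_k\max_{|D|\le\alpha k}\|\Psi_{DD}\|\le K\alpha^{1/3}.$$

This restricted isometry condition involves only the row space, so $A$ may be arbitrarily ill-conditioned. It implies $\mu:=\max_{c,c'}|\Psi_{cc'}|\to0$. Gaussian dictionaries satisfy it almost surely: concentration of $v^\top\Pi v$ and a net of sparse unit vectors give the bound $O(\sqrt{\alpha\log(e/\alpha)})$.

**Assumption 3.** The entries of $S$ are independent, and independent of $A$. Each equals $+1$ or $-1$ with probability $\theta/2$ each, and $0$ otherwise, for a fixed $\theta\in(0,1]$. Also $n\ge2k$ and $\log n=o(k)$.

Choose $\lambda\ge0$ with $\Pr(|G|>\lambda)=\theta$. Split the line into cells $J_{\pm1}=\pm(\lambda,\infty)$ and $J_0=[-\lambda,\lambda]$, omitting $J_0$ if $\theta=1$. Let $q(g)$ be the index of the cell containing $g$. Let $T_s$ be the increasing map that transports the standard normal law to that law conditioned on $J_s$. Define

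$$
\rho(\theta)=\mathbb E\big[H\,T_{q(G)}(H)\big]\in(0,1),\qquad \delta_+(\theta)=1-\rho(\theta)^2,
$$
$$
\delta_-(\theta)=\min_{t\ge0}\ \theta\,\mathbb E(t-G)_+^2+(1-\theta)\,\mathbb E(|G|-t)_+^2 .
$$

**Theorem 2.** *Suppose Assumptions 2 and 3 hold and $\delta>\delta_+(\theta)$. There are $\gamma=\gamma(\theta,\delta)\ge0$ and $C=C(\theta,\delta,K)$ such that, if $n\ge Ck\log k$, criterion (1) with $N=N_\gamma$ identifies $(A,S)$ with probability tending to one. If $\theta=1$, one can take $\gamma=0$.*

**Theorem 3.** *Let $A$ have independent standard normal entries, and suppose Assumption 3 holds. With probability tending to one:*

*(a) If $\theta=1$ and $\delta<\delta_+(1)$, no rescaling of $(A,S)$ minimizes (1), for any norm $N$ invariant under coordinate sign changes.*

*(b) If $\delta<\delta_-(\theta)$, no rescaling of $(A,S)$ minimizes (1) with $N=N_\gamma$, for any $\gamma\ge0$.*

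Theorem 2 is proved in Section 3 and Appendix A, and Theorem 3 in Appendix B. For binary sources the two theorems meet at

$$
\frac km=\frac1{1-\rho(1)^2}\approx1.508,\qquad \rho(1)=\int_0^\infty\varphi\big(\Phi^{-1}(2\Phi(t)-1)\big)\,dt\approx0.580 .
$$

They also meet in the sparse limit. Talagrand's (1996) inequality bounds the squared $W_2$ distance from the standard normal law by twice the relative entropy. Applying it in each cell gives

$$
\delta_+(\theta)\le2(1-\rho)=\mathbb E\big(T_{q(G)}(H)-H\big)^2\le2\theta\log(2e/\theta).
$$

In the other direction, fix $\epsilon\in(0,1)$. If $t\ge(1-\epsilon)\sqrt{2\log(1/\theta)}$, the first term defining $\delta_-$ is at least $\theta t^2$. For smaller $t$ and small $\theta$, the second term exceeds $\theta^{1-\epsilon}$. Since the theorems imply $\delta_-\le\delta_+$, both are $(2+o(1))\theta\log(1/\theta)$ as $\theta\to0$. With $s=\theta k$, this is $m\sim2s\log(k/s)$, the threshold for $\ell_1$ recovery with a *known* dictionary (Donoho & Tanner, 2009).

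## 3 Certificate via Message Passing

To prove Theorem 2 we construct $Y$. Each vector $U^\top y_i$ must lie in a fixed subspace and be compatible with the signs in $s^i$, while (2) must hold in every direction. Throughout the remaining sections, normalize $AA^\top=I/\delta$, so that $A^\top A=\Pi/\delta$.

### 3.1 The target law

Put
$$\xi(g,h)=T_{q(g)}(h)+\tau q(g),\qquad \xi=\xi(G,H).$$
The variable $T_{q(G)}(H)$ is standard normal. Since $\rho^2>1-\delta$, we can choose $\tau>0$ with $(1-\delta)\mathbb E\xi^2=\rho^2$. Gaussian integration by parts gives $\mathbb E\partial_h\xi=\rho$. Also $0\le T_s'\le1$, because monotone transport from a Gaussian to its restriction to a convex set is a contraction (Caffarelli, 2000).

Set $\lambda'=\lambda+\tau/2$ if $\theta<1$, and $\lambda'=0$ if $\theta=1$. Define

$$
\psi(x)=(|x|-\lambda')_+,\quad b=\mathbb E\psi(\xi),\quad \bar\nu=b+\theta\lambda'=\mathbb E[q(G)\xi],\quad \kappa=\tau/20 .
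$$

We use $N=b\|\cdot\|_\infty+\lambda'\|\cdot\|_1/n$. This is a multiple of $N_{\lambda'/b}$, and the multiple does not affect identifiability. Its dual unit ball is $\{w:\frac1n\sum_i\psi(w_i)\le b\}$. The ranges $I_s=J_s+\tau s$ of $\xi$ lie at distance at least $10\kappa$ from $\pm\lambda'$.

Let $\mathcal A$ be the set of nonincreasing nonnegative sequences $\alpha$ with $\beta^2:=1-\sum_j\alpha_j^2\ge0$. It is compact in the supremum norm. For a symmetric sub-Gaussian variable $x$, put
$$x_\alpha=\sum_j\alpha_jx_j+\beta\|x\|_{L^2}G,$$
where the $x_j$ are copies of $x$ and all terms are independent.

**Lemma 2.** *The function $\alpha\mapsto\mathbb E\psi(\xi_\alpha)$ is continuous on $\mathcal A$, and is less than $b$ unless $\alpha_1=1$.*

*Proof.* The $\xi_\alpha$ are uniformly sub-Gaussian and have the same variance. Their higher even cumulants are multiples of $\sum_j\alpha_j^p$ with $p\ge4$, which gives continuity.

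We can write $\xi_\alpha=G'+\tau V$, where $G'$ is standard normal and $V$ has the law of $q(G)_\alpha$. To do so, realize the Gaussian term using a Gaussian pair with the covariance of $(T_{q(G)}(H),q(G))$. Since $(|v|-\frac12)_+\le v^2/2$,

$$
\mathbb E(|\xi_\alpha|-\lambda-\tau/2)_+\le\mathbb E(|G|-\lambda)_++\tau\theta/2=\mathbb E(|\xi|-\lambda-\tau/2)_+ .
$$

Equality requires $V\in\{0,\pm1\}$ almost surely. Then $\beta=0$ and $\sum_j\alpha_j\le1$, so $\alpha_1=1$. For $\theta=1$, also use $|x|\le\tau/2+(|x|-\tau/2)_+$, which is an equality at $x=\xi$. ∎

### 3.2 The iteration

First smooth $\xi$. Let $\chi_s$ be a smooth partition of unity with $\chi_{-s}(-g)=\chi_s(g)$, equal to the cell indicators outside a small neighborhood of $\pm\lambda$. Put

$$
\tilde\xi(g,h)=\tilde c\sum_s\chi_s(g)\big(T_s(h_0\tanh(h/h_0))+\tilde\tau s\big),\qquad\tilde\rho=\mathbb E\partial_h\tilde\xi .
$$

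Take $h_0$ large and then the neighborhood small. By continuity, we can choose $(\tilde c,\tilde\tau)$ near $(1,\tau)$ so that
$$(1-\delta)\mathbb E\tilde\xi^2=\tilde\rho^2,\qquad\mathbb E[q(G)\tilde\xi]=\bar\nu .$$
These choices make $\|\tilde\xi-\xi\|_{L^2}$ as small as desired. They also give $\tilde c(1-\delta)<\tilde\rho$, since $1-\delta<\rho$. Finally, the Lipschitz functions $l^-(g)=\inf_h\tilde\xi$ and $l^+(g)=\sup_h\tilde\xi$ then satisfy

$$
\operatorname{dist}\big(\mathbb E[l^\pm(G)\mid q(G)=s],\ I_s\big)\le\kappa. \tag{3}
$$

Let $f(g,h)=(\tilde\xi(g,h)/\tilde\rho-h)/\delta$. Then $\mathbb E[Hf]=\mathbb E\partial_hf=0$ and $\delta(1-\delta)\mathbb Ef^2=1$. From $0\le\partial_h\tilde\xi\le\tilde c$ we get

$$
\delta(1-\delta)\,\mathbb E(\partial_hf)^2\le\frac{1-\delta}{\delta}\Big(\frac{\tilde c}{\tilde\rho}-1\Big)=:\varrho^2<1 .
$$

Now take $g\sim\mathcal N(0,I_k)$, so that $q(g)$ has the law of a column of $S$. Functions act entrywise. Run the vector approximate message passing iteration (Rangan et al., 2019)

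$$
h^1=\Psi g/\sqrt{\delta(1-\delta)},\qquad h^{j+1}=\Psi f(g,h^j),
$$

and, after a fixed number $t$ of steps, set

$$
w^0=\tilde\rho\,\Pi f(g,h^t)=\tilde\xi(g,h^t)+\tilde\rho\,(h^{t+1}-h^t). \tag{4}
$$

Standard state evolution describes an average coordinate of $w^0$, whereas (2) concerns every direction. Call a vector an *iterate* if it is built from $g$ by a fixed finite sequence of multiplications by $\Pi$ and entrywise applications, to earlier vectors, of jointly odd $C^1$ functions with bounded gradient. Iterates are odd $O(1)$-Lipschitz functions of $g$, hence uniformly sub-Gaussian.

**Lemma 3.** *Suppose $\mu\to0$.*

*(a) Joint moments of the $c$th coordinates of iterates converge uniformly in $c$. The limits depend only on $\delta$ and the defining operations.*

*(b) If $w,x$ are iterates and $w=\Pi w$, then $\|\mathbb Ewx^\top-\delta^{-1}\mathbb E[w_1x_1]\,\Pi\|\to0$. For even $p\ge4$, the $p$th cumulants satisfy, uniformly over $|v|\le1$,*
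$$\operatorname{cum}_p\langle v,w\rangle=\operatorname{cum}_p(w_1)\sum_c\big((\Pi v)_c/\delta\big)^p+o(1).$$

The proof is in Appendix C. To identify the limits, let $(H_j)$ be the centered Gaussian sequence, independent of $G$, defined by
$$\mathbb EH_iH_j=\delta(1-\delta)\mathbb EF_iF_j,\qquad F_1=G/\sqrt{\delta(1-\delta)},\qquad F_{j+1}=f(G,H_j).$$
Each $H_j$ has variance one.

We use the following case of Dudeja et al. (2024, Theorem 2). Suppose $\Psi$ has bounded norm, and the entries of $\Psi$ and $\Psi^2-\delta(1-\delta)I$ are $O(k^{-1/2+\epsilon})$ for every $\epsilon>0$. Conjugate $\Psi$ by independent uniform signs. If $f$ is Lipschitz and $\mathbb E[H_jf(G,H_j)]=0$, then the empirical law of $(g_c,h^1_c,\dots,h^{t+1}_c)$ converges in probability to the law of $(G,H_1,\dots,H_{t+1})$.

This result applies to Haar projections of rank $\lfloor\delta k\rfloor$. By Lemma 3(a), the same limit therefore holds for our $\Pi$, at every coordinate, uniformly and with all moments. Put $\xi^{(t)}=\tilde\xi(G,H_t)+\tilde\rho(H_{t+1}-H_t)$.

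**Lemma 4.**

*(a) $\mathbb E(H_{t+1}-H_t)^2\le4\varrho^{2t-2}$.*

*(b) $\|\mathbb Ew^0q(g)^\top-(\bar\nu/\delta)\Pi\|\to0$.*

*(c) Every sequence of unit vectors $u\in\mathbb R^m$ has a subsequence along which the sorted values $|\langle a_c,u\rangle|$ converge to some $\alpha\in\mathcal A$, and $\langle\delta Aw^0,u\rangle$ converges to $\xi^{(t)}_\alpha$ in law and in all moments.*

*Proof.* (a) Expand $f$ in Hermite polynomials of $h$, and use $1-r^j\le j(1-r)$ for $|r|\le1$. This gives $\mathbb E(H_{j+1}-H_j)^2\le\varrho^2\,\mathbb E(H_j-H_{j-1})^2$.

(b) Approximate $q$ in $L^2$ by a smooth odd function and apply Lemma 3(b). The error has independent centered coordinates, so its covariance has small operator norm.

(c) Any fixed number of atoms are asymptotically orthonormal, so $\sum_j\alpha_j^2\le1$. Since $\sum_c\langle a_c,u\rangle^2$ is bounded, $\sum_c\langle a_c,u\rangle^p\to\sum_j\alpha_j^p$ for even $p\ge4$. Apply Lemma 3(b) with $v=\delta A^\top u$ and the method of moments. ∎

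## 4 Conclusion

Linear scattering characterizes when the true factorization minimizes the volume criterion. For binary sources, it holds up to about $1.508$ sources per dimension and no further. For very sparse sign coefficients, learning the dictionary and its size costs nothing in dimension, to leading order.

These results have limits. The random model has nonzero coefficients of equal magnitude, and we give no efficient algorithm for (1). Theorem 3 concerns the criterion and is not an information-theoretic bound. Theorem 2 also holds when the width is fixed at $k$, but Theorem 3(a) uses wider competitors, so the fixed-width threshold remains open.

## A Proof of Theorem 2

Choose $K_0\ge\kappa$ with $\sup_\alpha\mathbb E(|\xi_\alpha|-K_0)_+^2\le\kappa b/32$, and put $r_0=\kappa/(2K_0)$. By Lemma 2,
$$\epsilon_0=b-\max\{\mathbb E\psi(\xi_\alpha):\alpha_1\le1-r_0^2/2\}>0 .$$
These constants depend only on $\theta,\delta$. We next choose $\tilde\xi$, then $t$, then the constant in $n\ge Ck\log k$, and finally let $k\to\infty$.

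**Step 1: the target matrix.** Suppose $\|\nu-\bar\nu\mathbf 1\|_\infty=o(1)$. Since $|a_c|\to1$ uniformly, the constant vector $\bar\nu^2/\delta$ is an approximate fixed point of $F$. Lemma 1 gives

$$
U=RA\Lambda,\qquad \|R-I\|+\|\Lambda-I\|=o(1), \tag{5}
$$

where $R=(\bar\nu/\delta)M^{-1/2}$ and $\Lambda$ is positive diagonal. Define $\Gamma(\nu)=A^\top RU\operatorname{Diag}(\nu)$ and $\bar\Gamma=\Gamma(\bar\nu\mathbf 1)$. By (5) and a second use of Lemma 1,
$$\|\bar\Gamma-(\bar\nu/\delta)\Pi\|=o(1),\qquad\|\Gamma(\nu)-\bar\Gamma\|=O(\|\nu-\bar\nu\mathbf 1\|_\infty).$$

**Step 2: exact constraints.** In this step, $C$ and $c_0$ do not depend on $t$.

**Lemma 5.** *For large $t$ and then large $k$, there is an odd $O(1)$-Lipschitz map $g\mapsto w\in\operatorname{range}\Pi$ such that:*

*(a) $\|\mathbb E(w-w^0)(w-w^0)^\top\|\le4\varrho^{2t}$;*

*(b) $\mathbb Ewq(g)^\top=\bar\Gamma$;*

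*(c) outside an event of probability $e^{-\Omega(k)}$, $\ l^-(g_c)-2\kappa\le w_c\le l^+(g_c)+2\kappa$ for all $c$.*

*Proof.* Fix a matrix $\Delta=\Pi\Delta$ with $\|\Delta\|\le\varrho^t$. Put
$$z=w^0+\Delta g,\qquad x^\pm=l^\pm(g)\pm2\kappa-z,\qquad p_c=\operatorname{dist}\big(z_c,[l^-(g_c)-\kappa,\ l^+(g_c)+\kappa]\big).$$
These vectors are $L$-Lipschitz in $g$, with $1\le L\le C^t$. They satisfy $x_c^-\le p_c-\kappa$ and $x_c^+\ge\kappa-p_c$. By (4),
$$p_c\le\big(\tilde\rho|h_c^{t+1}-h_c^t|+|(\Delta g)_c|-\kappa\big)_+ .$$
Lemma 4(a) and Gaussian tails give $\max_c\mathbb Ep_c^2\le\epsilon^2/16$ for large $k$, where $\epsilon=\exp(-c_0\varrho^{-2t})$.

When $|p|<\epsilon\sqrt k$, let $\zeta$ minimize
$$\tfrac12|\Pi\zeta|^2+\sum_c\max(-x_c^-\zeta_c,\,-x_c^+\zeta_c).$$
Wherever this function is nonpositive, $\frac12|\Pi\zeta|^2+\kappa\|\zeta\|_1\le|p||\zeta|$. Applying Assumption 2 to a small fixed fraction of the largest entries gives $|\Pi\zeta|\ge\sqrt{\delta/2}\,|\zeta|-C\|\zeta\|_1/\sqrt k$. For small $\epsilon$, these inequalities imply $|\zeta|\le C|p|$, so a minimizer exists.

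Optimality gives $x^-\le\Pi\zeta\le x^+$, with the lower bound attained where $\zeta_c>0$ and the upper bound attained where $\zeta_c<0$. Since $\Pi\zeta=\delta\zeta+\Psi\zeta$,

$$
p_c+|(\Psi\zeta)_c|\ge\kappa\quad\text{for all }c\in D:=\operatorname{supp}\zeta. \tag{6}
$$

Thus $|D|\le C\epsilon^2k$. The vector $\Pi\zeta$ is unique by strict convexity, so $\zeta$ is unique by Assumption 2. It is therefore odd in $g$ and continuous in $(g,\Delta)$. Also, $\zeta_D$ is $\Pi_{DD}^{-1}$ applied to the attained bounds. There are finitely many such formulas, so $\zeta$ is locally Lipschitz and $|\nabla\langle v,\zeta\rangle|\le CL|v_D|$ almost everywhere.

Put $\tilde\zeta=\chi\zeta$ with $\chi=\min\{1,(2-2|p|/(\epsilon\sqrt k))_+\}$, and set $D=\emptyset$ where $\chi=0$. This map is globally $CL$-Lipschitz. Gaussian concentration gives $\Pr(\chi<1)=e^{-\Omega(k)}$. By the Gaussian Poincaré inequality,

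$$
\mathbb E\langle v,\tilde\zeta\rangle^2\le CL^2\,\mathbb E|v_D|^2+o(1)|v|^2 . \tag{7}
$$

For $v=\Psi e_c$, Assumption 2 on $D\cup\{c\}$ gives $|v_D|\le C\epsilon^{2/3}$. Hence (6), (7) and Markov's inequality give $\Pr(c\in D)\le CL^2\epsilon^{4/3}$ for every $c$. Substituting this back into (7), for large $t$ we obtain
$$\|\mathbb E\tilde\zeta\tilde\zeta^\top\|\le CL^4\epsilon^{4/3}\le\varrho^{4t}.$$

So $w=z+\Pi\tilde\zeta$ satisfies (a) and (c), uniformly in $\Delta$. Property (b) says that $\Delta$ is a fixed point of
$$\Delta\mapsto\big(\bar\Gamma-\mathbb Ew^0q(g)^\top-\Pi\,\mathbb E\tilde\zeta q(g)^\top\big)\big/\,\mathbb E[Gq(G)] .$$
This map is continuous. By Lemma 4(b), its values have norm at most $C\varrho^{2t}+o(1)\le\varrho^t$. Brouwer's theorem supplies the fixed point. ∎

**Step 3: the finite sample.** Constants may now depend on $t$. Let $\bar w(s)=\mathbb E[w\mid q(g)=s]$, and let $W$ have columns $\bar w(s^i)$. These columns are independent, centered and uniformly sub-Gaussian. By (3), Lemma 5(c), Markov's inequality and $kn=e^{o(k)}$, with probability tending to one every $W_{ci}$ is within $4\kappa$ of $I_{S_{ci}}$.

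Put $\Sigma=SS^\top/n$ and $\nu_c=N(s_c)$. Sub-Gaussian covariance estimation and Hoeffding's inequality (Vershynin, 2018) give, with probability tending to one,
$$\|WS^\top/n-\bar\Gamma\|+\|\Sigma-\theta I\|\le C\sqrt{k/n},\qquad\|W\|\le C\sqrt n,\qquad\|\Gamma(\nu)-\bar\Gamma\|\le C\sqrt{(\log k)/n}.$$
Define
$$W'=W+\big(\Gamma(\nu)-WS^\top/n\big)\Sigma^{-1}S,\qquad Y=\delta R^{-1}AW'.$$
Then

$$
YS^\top/n=U\operatorname{Diag}(\nu),\qquad U^\top Y=\Lambda W',\qquad\|Y-\delta AW\|=o(\sqrt n). \tag{8}
$$

To bound $(W'-W)_{ci}$, split $\Gamma(\nu)-WS^\top/n$ into three parts.

- The part $\Gamma(\nu)-\bar\Gamma$ contributes $O(\sqrt{k\log k/n})$, since $|s^i|\le\sqrt k$.
- The $i$th summand of $WS^\top/n$ contributes $O(k\sqrt{\log n}/n)$.
- The remainder is independent of $s^i$, and its $c$th row has norm $O(\sqrt{k/n})$. By the Sherman–Morrison formula, $\Sigma^{-1}s^i$ is a scalar in $(0,1]$ times $(\Sigma-s^is^{i\top}/n)^{-1}s^i$. The matrix inverted here is also independent of $s^i$. Hoeffding's inequality bounds the contribution by $O(\sqrt{k\log n/n})$, simultaneously for all $c,i$.

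For $n\ge Ck\log k$ with $C$ large, the total is at most $\kappa$. Using (5), we conclude that

$$
S_{ci}\langle y_i,u_c\rangle\ge\lambda'+\kappa\ \text{ if }S_{ci}\ne0,\qquad|\langle y_i,u_c\rangle|\le\lambda'-\kappa\ \text{ if }S_{ci}=0. \tag{9}
$$

**Step 4: every direction.** Put $\mathcal H(u)=\frac1n\sum_i\psi(\langle y_i,u\rangle)$. Equations (8) and (9) give $\mathcal H(u_c)=b$.

The laws of $\xi^{(t)}_\alpha$ and $\xi_\alpha$ are within $W_2$ distance $2\|\xi^{(t)}-\xi(G,H_t)\|_{L^2}$. Our choices of $\tilde\xi$ and $t$ make this distance, and the bound in Lemma 5(a), arbitrarily small. Lemma 4(c) and Jensen's inequality then show, for large $k$ and all unit $u$, that $y=\delta A\bar w$ satisfies
$$\mathbb E(|\langle y,u\rangle|-K_0)_+^2\le\kappa b/8 .$$
They also give $\mathbb E\psi(\langle y,u\rangle)\le b-\epsilon_0/2$ whenever $u$ is at distance at least $r_0$ from all $\pm u_c$.

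The corresponding sample averages converge uniformly in $u$, since $k/n\to0$. For Lipschitz functions this follows from symmetrization and contraction. The function $(|x|-K_0)_+^2$ is $x^2$ minus a Lipschitz function, so covariance estimation covers it too. By (8), passing to $Y$ changes these averages by $o(1)$. Thus, with probability tending to one, $\mathcal H(u)<b$ for all distant unit $u$, and

$$
\frac1n\sum_i(|\langle y_i,u\rangle|-K_0)_+^2\le\kappa b/4\quad\text{for all unit }u. \tag{10}
$$

Now let $u=u_c+v$ be a unit vector with $0<|v|\le r_0$. By (9), $\psi$ is affine with slope $S_{ci}$ within distance $\kappa$ of $\langle y_i,u_c\rangle$. Hence
$$\mathcal H(u)\le b+\nu_c\langle u_c,v\rangle+\frac2n\sum_i(|\langle y_i,v\rangle|-\kappa)_+ .$$
Here $\langle u_c,v\rangle=-|v|^2/2$ and $\nu_c\ge b$. Also $2(|x|-\kappa)_+\le(|x|-\kappa/2)_+^2/\kappa$ and $\kappa/2\ge K_0|v|$. So (10) yields $\mathcal H(u)\le b-b|v|^2/4$. This proves strict linear scattering.

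**Step 5: the coefficients.** Let $x=Y^\top u_c$. For any $z$,

$$
\langle z,x\rangle_n\le\frac1n\sum_i|z_i|\min(|x_i|,\lambda')+\frac{\|z\|_\infty}n\sum_i\psi(x_i)\le N(z). \tag{11}
$$

By (9), equality forces $z=\|z\|_\infty s_c$. By Theorem 1, each term of a minimizer is thus a nonnegative multiple of some $a_cs_c^\top$. Since $\Sigma$ is invertible, the multiples belonging to each $c$ sum to one. ∎

## B Proof of Theorem 3

The idea for part (a) is that the subspace constraint forces the entries of a certificate to vary widely in magnitude, while (2) limits that variation. The Gaussian law turns out to be extremal. Put $T(x)=\Phi^{-1}(2\Phi(x)-1)$ for $x>0$.

**Lemma 6.** *We have $T'\ge1$, and*
$$x-T(x)=\int_0^\infty2\bar\Phi(rx)\,\eta(r)\,dr$$
*for a nonincreasing function $\eta$ with $0\le\eta\le\sqrt{\pi/2}\,\log2$.*

*Proof.* Let $M(z)=\bar\Phi(z)/\varphi(z)=\int_0^\infty e^{-zu-u^2/2}du$. On the closed right half-plane, $|M|\le M(0)$ and $zM(z)\to1$ at infinity. Moreover $\operatorname{Re}M>0$ there, by the minimum principle and $\operatorname{Re}M(iy)=\sqrt{\pi/2}\,e^{-y^2/2}$.

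Along the flow $\dot z=-M(z)$ we have $\bar\Phi(z_u)=e^u\bar\Phi(z_0)$. So $T$ is the time-$\log2$ map of this flow. We claim that it is defined for all $x\ne0$ with $\operatorname{Re}x\ge0$.

The speed is bounded in the right half-plane. A trajectory that reaches $iy$ at time $u_0$ stays afterwards in the left half-plane, where
$$\bar\Phi(z_u)=e^{u-u_0}\big(\tfrac12-iv(y)\big),\qquad v(y)=\int_0^y\varphi(is)\,ds\in\mathbb R .$$
Unless $x=0$, it follows that $\Phi(z_u)$ stays away from zero for $u\le\log2$. Hence the velocity $-M(z)=-M(-z)\bar\Phi(z)/\Phi(z)$ stays bounded, which proves the claim. Thus $T$ extends holomorphically, with
$$T'(x)=M(T)/M(x)=2\varphi(x)M(-T)/(2\Phi(x)-1).$$

As $|x|\to\infty$, any crossing has $|v(y)|\to\infty$, so $\bar\Phi/\Phi\to-1$ after it. Therefore $zM(z)\to1$ along the whole trajectory, and $T'\to1$. Near zero, $T$ lies in the left half-plane, so $|T'|=O(1/|x|)$. For $y>0$,
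$$\operatorname{Im}T'(iy)=-\varphi(iy)\operatorname{Re}M(-T)/v(y)<0,$$
and $T'$ is real on the positive axis. The Phragmén–Lindelöf principle gives $\operatorname{Im}T'\le0$ in the first quadrant.

A function that is holomorphic off $(-\infty,0]$, positive on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane equals $c+\int_{[0,\infty)}(z+u)^{-1}d\sigma(u)$ for a positive measure $\sigma$ (Schilling et al., 2012, Chapter 7). Applied to $T'(\sqrt z)$, this gives
$$T'(x)=1+\int\frac{d\sigma(u)}{x^2+u}.$$
Write $(x^2+u)^{-1}=\int_0^\infty re^{-r^2(x^2+u)/2}dr$ and integrate from $x$ to infinity. The flow gives $x-T(x)\sim(\log2)/x$, so we obtain the stated formula with $\eta(r)=\sqrt{\pi/2}\int e^{-r^2u/2}d\sigma(u)$. The same asymptotic and monotone convergence give $\eta(0+)\sqrt{2/\pi}=\log2$. ∎

For a symmetric variable $x$ with $\mathbb Ex^2=1$, let $\mathcal C(x)$ be the maximum of $\mathbb E[|x|H]$ over couplings. Thus $\mathcal C(G)=\rho:=\rho(1)$. For an integer $j\ge0$ with $j\alpha^2\le1$, and independent copies $x_l$ of $x$, put
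$$D_{\alpha,j}(x)=\mathbb E\big|\alpha(x_1+\dots+x_j)+\sqrt{1-j\alpha^2}\,G\big|-\mathbb E|x| .$$

**Lemma 7.** *For every $\epsilon>0$ there is a finite positive measure $\mathsf P$ on such pairs $(\alpha,j)$ for which every $x$ satisfies*
$$\mathcal C(x)\le\rho+\epsilon+\int D_{\alpha,j}(x)\,d\mathsf P .$$

*Proof.* **Linearization.** Let $V(u)=\int_0^uT$, and put
$$\mathcal L=\mathbb EV(|x|)-\mathbb EV(|G|),\qquad\Omega=\rho+\mathcal L-\mathcal C(x).$$
Let $F,F_0$ be the distribution functions of $|x|,|G|$, and let $W$ be their $W_2$ distance. We claim

$$
\Omega\ge W^2/2,\qquad\Omega\ge\sqrt{\pi/2}\int_0^\infty(F-F_0)^2 . \tag{12}
$$

Under the monotone coupling, $\Omega=\mathbb E[V(|x|)-V(|G|)-T(|G|)(|x|-|G|)]$, so $T'\ge1$ gives the first bound. For the second, put $I=\varphi\circ\Phi^{-1}$. Then $\mathcal C(x)=\int_0^\infty I(F)$ and $\mathcal L=\int_0^\infty I'(F_0)(F-F_0)$, while $I''=-1/I\le-\sqrt{2\pi}$.

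Put $\alpha=r/\sqrt{1+r^2}$ and $e(\alpha)=\mathbb E|\alpha x+\sqrt{1-\alpha^2}G|-\mathbb E|G|$. The derivative of $u\mapsto\mathbb E|\alpha u+\sqrt{1-\alpha^2}G|$ is $\alpha(1-2\bar\Phi(ru))$. Lemma 6 and $\mathbb Ex^2=1$ therefore give

$$
\mathcal L=\int_0^\infty\big(e(\alpha)/\alpha-e(1)\big)\,\eta(r)\,dr . \tag{13}
$$

The bracket has absolute value at most $\int_0^\infty2\bar\Phi(ru)\,du\le1/r$. Also $\int_1^\infty\eta(r)\,dr/r<\infty$, because $V(1)$ is finite. We can thus truncate (13) at some $r_1\ge1$ with error at most $\epsilon$, uniformly in $x$.

**Comparison with sums of copies.** Let $d(u)=\mathbb E\cos(ux)-e^{-u^2/2}$ and $\beta^2=1-j\alpha^2$. Use the identity $\mathbb E|X|=\frac2\pi\int_0^\infty(1-\mathbb E\cos uX)u^{-2}du$ and Taylor's inequality for $y^j$ on $[-1,1]$. They give
$$je(\alpha)\le D_{\alpha,j}+e(1)+\binom j2\mathcal Q,\qquad\mathcal Q=\frac2\pi\int_0^\infty d(\alpha u)^2e^{-\beta^2u^2/2}\frac{du}{u^2}.$$
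For $j\ge1$, this rearranges to

$$
\frac{e(\alpha)}\alpha-e(1)\le\frac{D_{\alpha,j}}{\alpha j}+\Big(\frac1{\alpha j}-1\Big)e(1)+\frac{(j-1)\mathcal Q}{2\alpha}. \tag{14}
$$

The function $d(u)/u$ is the sine transform of $F-F_0$. Also $|d(u)|\le Wu^2$, since $|\cos a-\cos b|\le|a^2-b^2|/2$. Plancherel's identity, a Gaussian integral and (12) yield

$$
\mathcal Q\le\sqrt{2/\pi}\;\Omega\,\min\{\alpha,\ 2\alpha^4/\beta^3\}. \tag{15}
$$

**Choice of $j$.** Take
$$j=\lceil\alpha^{-2}/2\rceil\ \text{ for }r\le\tfrac13,\qquad j=\lfloor\alpha^{-2}\rfloor\ \text{ for }\tfrac13<r\le1,\qquad j=1\ \text{ for }r>1 .$$
In the first range, $\beta^2\ge2/5$, so $\beta^3>1/4$. In the second, $j-1\le r^{-2}$. By (15), the last term of (14) integrates against $\eta$ to at most
$$\Omega\log2\,\Big(\int_0^{1/3}2r\,dr+\int_{1/3}^1\frac{dr}{2r^2}\Big)=\frac{10\log2}9\,\Omega\le\Omega .$$

For the middle term, $\sqrt{1+r^2}-\operatorname{arsinh}(1/r)$ is an antiderivative of $1/\alpha$. Let $P_j$ be its value at $r=j^{-1/2}$. Then
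$$\int_0^\infty\Big(\frac1{\alpha j}-1\Big)dr\le\frac19+\sum_{j=2}^9\frac{P_{j-1}-P_j}j-P_1<0.112+0.418-0.532<0 .$$
The integrand is nonpositive for $r\le1$ and positive for $r>1$. Since $\eta$ is nonincreasing, $\int_0^{r_1}(\frac1{\alpha j}-1)\eta\,dr\le0$. The middle term thus contributes a nonnegative multiple of $-e(1)=D_{0,0}$.

Altogether $\mathcal L\le\epsilon+\Omega+\int D_{\alpha,j}\,d\mathsf P$, with $\mathsf P$ finite and independent of $x$. ∎

We use Gordon's (1988) theorem in the following form. Let $\mathcal X$ be a closed subset of the unit sphere of $\mathbb R^k$ with $\mathbb E\sup_{x\in\mathcal X}\langle x,g\rangle\le\sqrt{k-m}-\epsilon\sqrt k$. Then a uniformly random $m$-dimensional subspace meets $\mathcal X$ with probability exponentially small in $k$. This permits a union bound over the columns of $S$.

*Proof of Theorem 3(a).* Scale $N$ to equal one on sign vectors. Then $N\le\|\cdot\|_\infty$, so a certificate for $N$ is also a certificate for $\|\cdot\|_\infty$. By Theorem 1, it suffices to exclude the latter.

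Fix $\epsilon>0$ with $\rho+3\epsilon\le\sqrt{1-\delta}$. Identify a vector $x$ satisfying $|x|^2=k$ with its symmetrized empirical law. If $x\ge0$, then $\langle x,g\rangle/k$ is at most $\mathcal C(x)$ plus the $W_2$ distance between the empirical law of $g$ and the normal law. That distance tends to zero in expectation. By Gordon's theorem, with probability tending to one,

$$
\mathcal C(x)\ge\rho+2\epsilon \tag{16}
$$

for every $x\in\operatorname{range}\Pi$ with $|x|^2=k$ whose signs agree weakly with some column of $S$.

Suppose $Y$ is a certificate. By (5) with $\bar\nu=1$, the vectors $w^i=A^\top Ry_i$ satisfy $S_{ci}w_c^i\ge0$, and $\frac1n\sum_i|w_c^i|=1+o(1)$ uniformly in $c$. Write $w^i=\sigma_ix^i$ with $\sigma_i=|w^i|/\sqrt k$, ignoring zero vectors. Then $\frac1n\sum_i\sigma_i\ge1-o(1)$.

Test (2) on $Rp$, where
$$p=\alpha\sum_{l=1}^j\varepsilon_la_{c_l}+\sqrt{1-j\alpha^2}\,\frac{g'}{\sqrt{\delta k}} .$$
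Here the signs $\varepsilon_l$ and indices $c_l$ are uniform, $g'\sim\mathcal N(0,I_m)$, and all are independent. We have $\mathbb E|p|^2=m/(\delta k)\to1$. Taking expectations over $p$ gives $\frac1n\sum_i\sigma_iD_{\alpha,j}(x^i)\le o(1)$, uniformly in $(\alpha,j)$. Integrate against $\mathsf P$. Lemma 7 and (16) yield $\frac\epsilon n\sum_i\sigma_i\le o(1)$, a contradiction. ∎

*Proof of Theorem 3(b).* The values $N_\gamma(s_c)$ agree up to factors $1+o(1)$, uniformly in $\gamma$, so (5) holds. For a certificate, equality in (11) with $z=s_c$, $b=1$ and $\lambda'=\gamma$ forces $S_{ci}\langle y_i,u_c\rangle\ge\gamma$ on the support of $S$, and $|\langle y_i,u_c\rangle|\le\gamma$ off it.

Some $y_i$ is nonzero. So for any fixed $\epsilon>0$, the range of $\Pi$ contains a nonzero vector of one of the cones
$$\mathcal K_i=\bigcup_{t\ge0}\{w:\ S_{ci}w_c\ge(1-\epsilon)t\text{ if }S_{ci}\ne0,\ \ |w_c|\le t\text{ if }S_{ci}=0\}.$$
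With probability tending to one, all supports have size $\theta k+o(k)$. The law of large numbers and convexity in $t$ then give
$$\frac{\mathbb E\operatorname{dist}^2(g,\mathcal K_i)}k\to\min_{t\ge0}\ \theta\,\mathbb E((1-\epsilon)t-G)_+^2+(1-\theta)\,\mathbb E(|G|-t)_+^2 .$$
For small $\epsilon$, this limit exceeds $\delta$. The squared Gaussian width of the unit vectors in $\mathcal K_i$ is at most $k-\mathbb E\operatorname{dist}^2(g,\mathcal K_i)$. Gordon's theorem therefore excludes all these intersections. ∎

## C Proof of Lemma 3

Graph expansions are a standard route to universality (Dudeja et al., 2024; Gorini et al., 2026), and the norm bound in Step 2 is a case of Mingo & Speicher (2012). We need a version that is uniform in the test vectors.

**Step 1: reduction to polynomials.** Any finite family of iterates consists of entrywise functions of a list $Z^0=g$, $Z^j=\Pi f_j(Z^0,\dots,Z^{j-1})$ for $j\le d$. Write $Z_c=(Z_c^0,\dots,Z_c^d)$. For a rooted tree with vertex set $\mathcal V$, consider
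$$\mathcal T=\sum_{i:\mathcal V\to[k]}v_{i(\mathrm{root})}\prod_{\text{edges }ab}\Pi_{i(a)i(b)}\prod_{a\in\mathcal V}\phi_a(Z_{i(a)}).$$
Here $\phi_a$ is odd if $a$ has an even number of children, and even otherwise. Put $\|\phi\|_\diamond=\sup_ze^{-|z|^{3/2}}(|\phi(z)|+|\nabla\phi(z)|)$. We claim that, for every $q\ge2$,

$$
\|\mathcal T\|_{L^q}\le C|v|\prod_a\|\phi_a\|_\diamond, \tag{17}
$$

with $C$ independent of $k$, $\Pi$ and the $\phi_a$.

Normalize the norms on the right to one. Since the $Z_c$ are uniformly sub-Gaussian, all moments of $\phi_a(Z_c)$ and $\nabla\phi_a(Z_c)$ are bounded. For $P\subseteq\mathcal V$, let $\mathcal T_P(i_P)$ be the sum with the labels in $P$ frozen and their weights $\phi_a$ omitted. Require the parity condition only outside $P$. We prove
$$\sum_{i_P}\|\mathcal T_P(i_P)\|_{L^q}^2\le C$$
for all $q$, by induction on $|\mathcal V|+|\mathcal V\setminus P|$. A single frozen vertex gives $|v|^2$.

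If a frozen vertex $a$ has a child, cut the edge between them. The sum factors into two smaller sums, the detached one having root vector $\Pi e_{i(a)}$. Hölder's inequality and induction apply.

Otherwise all frozen vertices are leaves. Since $Z$ is Lipschitz in $g$, the Gaussian $L^q$ Poincaré inequality and Hölder's inequality give
$$\|\mathcal T_P-\mathbb E\mathcal T_P\|_{L^q}^2\le C\sum_{a\notin P}\sum_l\|\mathcal T_{P\cup\{a\}}(i_P,l)\|_{L^{2q}}^2 .$$
Induction bounds the sum of this over $i_P$.

It remains to bound the means. If $P=\emptyset$, the mean vanishes by oddness. Otherwise take a frozen leaf $a$ with parent $b$. As a vector indexed by $i(a)$, $\mathcal T_P$ is $\Pi$ applied to $(\phi_b(Z_l)\mathcal T'(l))_l$, where $\mathcal T'$ has $a$ deleted and $b$ frozen. Hence $\sum(\mathbb E\mathcal T_P)^2\le C\sum\|\mathcal T'\|_{L^4}^2$, which completes the induction.

Polynomials of the correct parity approximate our weights in $\|\cdot\|_\diamond$. To see this, cut off and mollify, periodize with a long period, approximate by a trigonometric polynomial in $C^1$, take Taylor polynomials, and symmetrize.

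For an iterate $x$, the statistic $\langle v,x\rangle$ is a one-vertex tree sum. Approximate its weight by a polynomial, and expand each factor $Z^d_c$ into a new child with weight $f_d$. Repeat for $d-1,\dots,0$. By (17), $\langle v,x\rangle$ is approximated in $L^q$, uniformly in $k$, $\Pi$ and $|v|\le1$, by fixed combinations of tree sums whose weights are monomials in $g$.

**Step 2: graph sums.** Odd cumulants vanish. By Wick's formula, a joint cumulant of an even number $p$ of these tree sums is a finite sum of connected graph sums. Each graph has $p$ external legs carrying the test vectors $v^1,\dots,v^p$, and edges carrying $I$ or $\Pi$. Counting legs, every degree is even. We prove two statements about such graphs by induction on the number of vertices.

1. With arbitrary edge matrices, the absolute value of the sum is at most the product of their operator norms and the $|v^j|$.
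2. If the edge matrices are fixed combinations of $I$ and $\Psi$, and $|v^j|\le1$, the sum equals

$$
\sum_{M\in\{I,\Psi\}^p}C_M\sum_c\prod_{j=1}^p(M_jv^j)_c+O(\mu), \tag{18}
$$

where the constants $C_M$ do not depend on $k$, $\Pi$ or the $v^j$.

Suppose a nonempty proper vertex set has exactly two outgoing edges or legs. All cuts are even and nonzero, so this set is connected. It defines a smaller two-leg graph sum, that is, a matrix. By induction this matrix obeys the norm bound. In case 2 it is, up to $O(\mu)$ in operator norm, a fixed combination of $I$ and $\Psi$; here we use $\Psi^2=(1-2\delta)\Psi+\delta(1-\delta)I$. Absorb the matrix and its two connections into one edge or leg. Both statements follow by induction, with statement 1 controlling the error.

Otherwise, every nonempty proper vertex set has at least four outgoing edges or legs. Join all legs at a new vertex $*$ with a single label, and delete any one internal edge, if there is one. A graph has two edge-disjoint spanning trees if every partition into $r$ parts has at least $2(r-1)$ crossing edges (Nash-Williams, 1961). The two-part partition isolating $*$ has $p\ge2$ crossing edges. Every other partition with $r\ge2$ has at least $(4(r-1)+2)/2-1=2(r-1)$. So the two trees exist.

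Bound all other factors by their largest entries, and apply Cauchy–Schwarz between the two trees. Summing squares from the leaves toward $*$ proves statement 1. If the deleted edge carries $\Psi$, the same argument gives $O(\mu)$. After expanding each edge in $I$ and $\Psi$, only the term with $I$ on every edge remains. This proves statement 2.

**Step 3: conclusion.** By Step 1, joint cumulants of iterates have the form (18), up to an arbitrarily small uniform error.

Take every $v^j=e_c$. For $p=2$, each inner sum is $e_c^\top M_1M_2e_c$, whose limit depends only on $\delta$. For $p\ge4$, it equals one if all $M_j=I$, and is $O(\mu)$ otherwise. This proves (a).

If $w=\Pi w$, we may replace its test vector $v$ by $\Pi v$, on which $\Psi$ acts as the scalar $1-\delta$. The covariance in (b) is then approximately a multiple of $\Pi$, and the $p$th cumulant is approximately a multiple of $\sum_c(\Pi v)_c^p$. Testing at $e_1$ identifies both multiples, since $\Pi_{11}\to\delta$ and $\sum_c\Pi_{1c}^p\to\delta^p$ for $p\ge4$. ∎
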